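# THE SAMPLING COMPLEXITY OF SIMULTANEOUS ORTHOGONAL MATCHING PURSUIT WITH THE ℓ₁ SELECTION RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In its original form, simultaneous orthogonal matching pursuit (SOMP) ranks columns by the $\ell_1$-norm of their correlations with the residual. We study how many measurements this rule needs to recover all joint $K$-sparse signals in $\mathcal O(K)$ iterations, whatever the number of channels. Consider any $m\times n$ matrix with unit-norm columns and $n\ge2m$ that satisfies the restricted isometry condition $\delta_{\lceil3.8K\rceil}<2\cdot10^{-5}$ of Zhang and Wang. We show that if $m\le8K^{3/2}$, then $\lceil2.8K\rceil$ iterations fail on some column submatrix, for a noiseless signal with $K$ channels. Hence no additional condition that is inherited by column submatrices can guarantee recovery with so few rows. Conversely, for each fixed integer ratio $n/m$, we construct matrices with $\mathcal O(K^{3/2})$ rows that satisfy the same condition, and on all of whose column submatrices SOMP succeeds within $(1+\varepsilon)K$ iterations. Gaussian matrices need nearly $K^2$ rows for this task.

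***Index Terms*—** Joint sparsity, multiple measurement vectors (MMV), restricted isometry property (RIP), lower bounds.

## 1. INTRODUCTION

The multiple measurement vectors (MMV) problem asks for a matrix $\mathbf X\in\mathbb R^{n\times r}$ with at most $K$ non-zero rows, given

$$\mathbf Y=\mathbf\Phi\mathbf X+\mathbf W.\tag{1}$$

Here $r$ is the number of channels and $\mathbf W$ is noise. The columns $\phi_i$ of $\mathbf\Phi\in\mathbb R^{m\times n}$ have unit $\ell_2$-norm throughout this paper. A standard greedy method for this problem is simultaneous orthogonal matching pursuit (SOMP) [1], given in Algorithm 1. Other norms can be used in its identification step [2, 3], but below "SOMP" always means the $\ell_1$ rule. Ties may be broken arbitrarily.

> **Algorithm 1: SOMP with the $\ell_1$ rule**
>
> **Input:** $\mathbf\Phi$, $\mathbf Y$, sparsity $K$, iteration budget $N$.
>
> **Initialize:** $k=0$, $S^0=\emptyset$, $\hat{\mathbf X}^0=\mathbf 0$, $\mathbf R^0=\mathbf Y$.
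>
> **While** $k<N$ and $\mathbf R^k\ne\mathbf 0$:
> 1. Increase $k$ by one. Form $S^k$ by adding to $S^{k-1}$ a new index $i$ of largest *score* $\|\phi_i^\top\mathbf R^{k-1}\|_1$.
> 2. Let $\hat{\mathbf X}^k$ be the least-squares fit supported on $S^k$, and set $\mathbf R^k=\mathbf Y-\mathbf\Phi\hat{\mathbf X}^k$.
>
> **Output:** the least-squares fit $\hat{\mathbf X}$ on the $\min\{K,k\}$ indices of $S^k$ whose rows in $\hat{\mathbf X}^k$ have the largest $\ell_2$-norms.

The behavior of SOMP over exactly $K$ iterations has been studied in detail. Tropp's exact recovery condition [4] is sufficient for any number of channels [1, 2], and extra channels do not relax it in the worst case [5], although they help for random signals [3]. Other guarantees use the restricted isometry constant $\delta_d$, which is the least $\delta$ such that

$$(1-\delta)\|\mathbf x\|_2^2\le\|\mathbf\Phi\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2$$

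for all $d$-sparse $\mathbf x$. Determe *et al.* [6] require $\delta_{K+1}$ to be of order $1/\sqrt K$. When $n\ge2m$, this forces $m$ to be at least of order $K^2$.

For a single channel, extra iterations remove the quadratic cost [7, 8]. Zhang and Wang [9] extended this approach to the MMV model. They state that SOMP robustly recovers every joint $K$-sparse signal in $\lceil2.8K\rceil$ iterations if

$$\delta_{\lceil3.8K\rceil}<2\cdot10^{-5},\tag{2}$$

so that $\mathcal O(K\log\frac nK)$ measurements suffice for every $r$. Their algorithm is specified with the $\ell_1$ rule. However, inequality (7) of [9] uses the property that the selected column maximizes the $\ell_2$-norm of the correlations. Their analysis therefore concerns the $\ell_2$ rule, to which our lower bound does not apply.

In this paper, we determine how much of that guarantee can be obtained for the $\ell_1$ rule. Call $\mathbf\Phi$ *hereditarily exact with budget $N$* if, on $\mathbf\Phi$ and on each of its column submatrices, Algorithm 1 recovers every noiseless joint $K$-sparse signal for every $r$. Upper bounds on isometry constants, coherence or cumulative coherence survive the deletion of columns. Any guarantee derived from such bounds is therefore hereditary.

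Fix an integer ratio $n/m\ge2$. We prove that the least number of rows of a matrix that satisfies (2) and is hereditarily exact with budget $\lceil2.8K\rceil$ is

$$m=\Theta(K^{3/2}).\tag{3}$$

The lower bound (Theorem 1) covers every such matrix and uses $r\ge K$ channels. When the isometry constant is also at most a small multiple of $(K/m)^{1/3}$, the failure occurs on $\mathbf\Phi$ itself. The upper bound (Theorem 2) needs only $(1+\varepsilon)K$ iterations without noise, and it is robust to noise with $2K$ iterations.

The matrices attaining (3) come from the elliptic quadratic form on $\mathbb F_q^4$. Kümmerle and Mixon [10] recently gave explicit RIP matrices of order $m^{2/3-o(1)}$, in work that appears to draw on the same geometry. We claim no priority for its use in compressed sensing. Our construction is randomized, loses no $m^{o(1)}$ factor, and controls the entrywise absolute value of the Gram matrix.

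We use the following notation. Let $\mathbf G=\mathbf\Phi^\top\mathbf\Phi$ and $\mathbf E=\mathbf G-\mathbf I$. The block of $\mathbf G$ with rows $A$ and columns $B$ is $\mathbf G_{AB}$, and $\mathbf G_A=\mathbf G_{AA}$. We write $\mathbf X^S$ for a row submatrix and $\mathbf\Phi_S$ for a column submatrix. The spectral norm is $\|\cdot\|$, and $|\mathbf M|$ is the entrywise absolute value. Finally, $\|\mathbf M\|_{\infty\to2}$ is the maximum of $\|\mathbf M\mathbf x\|_2$ over sign vectors $\mathbf x$. It satisfies

$$\|\mathbf u^\top\mathbf M\|_1\le\|\mathbf u\|_2\|\mathbf M\|_{\infty\to2},\qquad\|\mathbf M\|_F\le\|\mathbf M\|_{\infty\to2}.\tag{4}$$

## 2. CORRELATION ANALYSIS OF RIP MATRICES

In this section, we locate a difficult configuration of columns inside an arbitrary RIP matrix. We assume that $N\ge K$, that $n\ge2m$, and that some $\delta>0$ satisfies

$$\delta_{K+N}\le\delta\le10^{-4}\sqrt{K/N},\qquad m\le10^{-4}\,\frac{K\sqrt N}{\delta}.\tag{5}$$

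The RIP gives $\|\mathbf E_{AB}\|\le\delta$ whenever $|A\cup B|\le K+N$.

Put $\alpha=\delta/\sqrt N$ and write $\mathbf E=\mathbf E'+\mathbf E''$, where $\mathbf E'$ keeps the entries of magnitude at most $\alpha$. Any $N$ entries in a row of $\mathbf E$ have squares summing to at most $\delta^2$. Hence every row of $\mathbf E''$ has fewer than $N$ non-zero entries and squared norm at most $\delta^2$.

Redundancy forces a constant amount of correlation energy per column on average, and most of this energy must lie in $\mathbf E'$. We first find a block in which it is evenly spread. The argument is in the spirit of the regularization of Erdős and Simonovits [11].

**Proposition 1.** *There are index sets $A,B$ and a number $\lambda$ such that*

$$\sum_{i\in A}(E'_{ij})^2\ge\lambda|A|\quad(j\in B),\qquad\sum_{j\in B}E_{ij}^2\le128\lambda|B|\quad(i\in A),\tag{6}$$

$$\lambda|A|\ge\frac1{256},\qquad\lambda|B|\ge\frac1{512},\qquad\frac1{256m}\le\lambda\le\alpha^2.\tag{7}$$

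*Proof:* Let $e(A,B)=\|\mathbf E_{AB}\|_F^2$, and call $e(\{i\},H)$ the degree of $i$ in $H$. Since $\mathbf G_H$ has rank at most $m$, we have $|H|^2\le m\|\mathbf G_H\|_F^2$, which is Welch's bound [12]. Thus the average degree in $H$ is at least $|H|/m-1$.

Start from any $2m$ indices and repeatedly delete an index of largest current degree. At least $m/2$ deletions are made from sets of size at least $3m/2$, and each of these removes an index of degree at least $1/2$. The numbers $m/(8b)$, for $b=\frac12,1,2,4,\dots$, sum to $m/2$. So for some such $b$, the set $I$ of indices deleted with degree in $[b,2b)$ has size at least $m/(8b)$.

Let $H$ be the current set just before the first member of $I$ is deleted. Then $I\subseteq H$, all degrees in $H$ are below $2b$, and $e(I,H)\ge b|I|$.

Choose non-empty $A_0,B_0\subseteq H$ maximizing $e(A_0,B_0)/\sqrt{|A_0||B_0|}$, and write $e_0=e(A_0,B_0)$. Comparison with the pair $(I,H)$ gives

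$$\frac{e_0}{|A_0|}\cdot\frac{e_0}{|B_0|}\ge\frac{b^2|I|}{2m}\ge\frac b{16}.$$

Each factor on the left is below $2b$, so each is at least $1/32$.

Let $A_*$ consist of the $i\in A_0$ with $e(\{i\},B_0)>8e_0/|A_0|$, and put $x=|A_*|/|A_0|$. By maximality,

$$8xe_0\le e(A_*,B_0)\le\sqrt x\,e_0.$$

Hence $x\le1/64$ and $e(A_*,B_0)\le e_0/8$. Define

$$A=A_0\setminus A_*,\qquad\lambda=\frac{e_0}{4|A_0||B_0|},\qquad B=\Big\{j\in B_0:\sum_{i\in A}(E'_{ij})^2\ge\lambda|A_0|\Big\}.$$

The entries of $\mathbf E''$ contribute at most $\delta^2|B_0|\le32\delta^2e_0\le e_0/8$ to $e_0$. The entries of $\mathbf E'$ in $A\times(B_0\setminus B)$ contribute at most $e_0/4$. Therefore $e(A,B)\ge e_0/2$, and maximality gives $|B|\ge|B_0|/4$.

Now (6) holds because $8e_0/|A_0|=32\lambda|B_0|$. Both $\lambda|A_0|$ and $\lambda|B_0|$ are at least $1/128$, and $|B_0|\le2m$, which gives the lower bounds in (7). The first inequality in (6) gives $\lambda\le\alpha^2$. $\square$

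Next, define

$$\kappa=\frac{K\lambda}{\alpha},\qquad\rho=\Big\lfloor\frac{0.8\kappa}{\alpha}\Big\rfloor,\qquad D=29\sqrt{\lambda NK}.$$

The quantity $\kappa$ will be the scale of the incorrect scores, and $\rho$ will be the number of active channels. From (5), (7) and $\alpha\le10^{-4}$,

$$\kappa\ge\frac{K\sqrt N}{256m\delta}\ge39,\qquad3\cdot10^5\le\rho\le K,\qquad0.79\kappa\le\rho\alpha\le0.8\kappa.\tag{8}$$

**Proposition 2.** *There are disjoint sets $S,J$ with $|S|\le K$ and $|J|=2N$, and a matrix $\mathbf C\in\mathbb R^{|S|\times\rho}$ whose rows are signed standard basis vectors, such that $\mathbf Z=\mathbf G_{JS}\mathbf G_S^{-1}\mathbf C$ satisfies*

$$\|\mathbf G_{iJ}\|_2^2\le400\lambda N\quad(i\in S),\tag{9a}$$

$$\|\mathbf G_{jS}\mathbf C\|_1\ge0.3\kappa\quad(j\in J),\tag{9b}$$

$$\|\mathbf Z\|_{\infty\to2}\le D,\qquad\|\mathbf Z-\mathbf G_{JS}\mathbf C\|_F\le\delta D.\tag{9c}$$

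*Proof:* The proof has three steps.

**Step 1: the incorrect indices.** Put each $j\in B$ into a set $J_0$ independently with probability

$$3N/|B|\le1536\lambda N\le1536\delta^2<10^{-4}.$$

Call $i\in A$ *spoiled* if $i\in J_0$ or $\|\mathbf E_{iJ_0}\|_2^2>400\lambda N$. Fix $i\in A$ and $j\in B$ with $E'_{ij}\ne0$, and condition on $j\in J_0$. We bound the three contributions to $\|\mathbf E_{iJ_0}\|_2^2$.

- The index $j$ contributes at most $\alpha^2\le\lambda N$.
- The other entries of $\mathbf E'$ contribute a sum with mean at most $384\lambda N$ and variance at most $384\lambda N\alpha^2$. By Chebyshev's inequality, it exceeds $398\lambda N$ with probability at most $2\alpha/\kappa<10^{-4}$.
- The entries of $\mathbf E''$ contribute a sum with mean at most $1536\delta^2\lambda N$. It exceeds $\lambda N$ with probability below $10^{-4}$.

So $i$ is spoiled with conditional probability below $10^{-3}$. Let $A_1$ be the set of unspoiled indices of $A$. By Markov's inequality and (6), given $j\in J_0$, the bound

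$$\sum_{i\in A_1}(E'_{ij})^2\ge0.9\lambda|A|\tag{10}$$

holds with probability at least $0.99$. The expected number of $j\in J_0$ satisfying (10) is therefore at least $2.97N$. Fix an outcome with at least this many, and let $J_1$ consist of $\lceil2.9N\rceil\le3N$ of them.

**Step 2: the support and the channels.** Let $p=0.9K/|A|$, so that $p\le231K\lambda<1$. Independently for $i\in A_1$, let $\mathbf c_i\in\mathbb R^\rho$ be a uniformly random signed standard basis vector with probability $p$, and zero otherwise. Let $S=\{i:\mathbf c_i\ne\mathbf 0\}$, and let $\mathbf C$ have rows $\mathbf c_i$ for $i\in S$. Then (9a) holds for every $J\subseteq J_1$. Also $|S|>K$ has probability at most $90/K<0.001$.

Fix $j\in J_1$. Write $\mathbf G_{jS}\mathbf C=\mathbf y'+\mathbf y''$, where $\mathbf y'=\sum_iE'_{ij}\mathbf c_i$. By (10), every coordinate $\xi$ of $\mathbf y'$ satisfies

$$v:=\mathbb E\xi^2\ge\frac{0.81K\lambda}{\rho}\ge\alpha^2,\qquad\mathbb E\xi^4\le3v^2+\alpha^2v\le4v^2.$$

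Hölder's inequality gives $\mathbb E|\xi|\ge v^{3/2}/(\mathbb E\xi^4)^{1/2}\ge\sqrt v/2$.

Removing the $i$th summand changes $\|\mathbf y'\|_1$ by at most $|E'_{ij}|\,\|\mathbf c_i\|_1$. The Efron–Stein inequality therefore gives $\operatorname{Var}\|\mathbf y'\|_1\le\rho v$, and so

$$\mathbb P\big(\|\mathbf y'\|_1<0.45\rho\alpha\big)\le400/\rho<0.002.$$

For the other part, $\mathbb E\|\mathbf y''\|_1^2\le\rho p\delta^2\le300\delta^2(\rho\alpha)^2$. Hence $\|\mathbf y''\|_1>0.05\rho\alpha$ has probability below $0.002$.

By (8), each $j\in J_1$ thus satisfies (9b) with probability at least $0.996$. By Markov's inequality, at least $2N$ members of $J_1$ do so, except with probability $0.02$.

**Step 3: the signs.** Condition on a set $S$ with $|S|\le K$ and on the positions of the non-zero entries of $\mathbf C$. The signs remain independent and uniform. Put $\mathbf F=\mathbf G_{J_1S}\mathbf G_S^{-1}$. Using (9a), and splitting $J_1$ into three sets of size at most $N$, we get

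$$\|\mathbf F\|_F^2\le\frac{400\lambda NK}{(1-\delta)^2},\qquad\|\mathbf F\|^2\le u:=\frac{3\delta^2}{(1-\delta)^2}.$$

For each $\mathbf x\in\{\pm1\}^\rho$, the vector $\mathbf C\mathbf x$ is a uniform sign vector. Let $\mathbf g$ be a standard Gaussian vector. Then

$$\mathbb E\,e^{\|\mathbf F\mathbf C\mathbf x\|_2^2/(4u)}=\mathbb E\,e^{\mathbf g^\top\mathbf F\mathbf C\mathbf x/\sqrt{2u}}\le\mathbb E\,e^{\|\mathbf F^\top\mathbf g\|_2^2/(4u)}\le e^{\|\mathbf F\|_F^2/(2u)}.$$

The last step uses $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$. A union bound over $\mathbf x$ shows that, except with probability $(2/e)^\rho$,

$$\|\mathbf F\mathbf C\|_{\infty\to2}^2\le2\|\mathbf F\|_F^2+4u\rho\le D^2,$$

where we used $\delta^2\rho\le0.8\lambda NK$. Moreover,

$$\mathbb E\|(\mathbf F-\mathbf G_{J_1S})\mathbf C\|_F^2=\|\mathbf G_{J_1S}(\mathbf G_S^{-1}-\mathbf I)\|_F^2\le\frac{400\delta^2\lambda NK}{(1-\delta)^2}\le\frac{\delta^2D^2}2.$$

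So $\|(\mathbf F-\mathbf G_{J_1S})\mathbf C\|_F\le\delta D$ with probability at least $1/2$.

The failure probabilities in Steps 2 and 3 sum to less than one. Take a successful outcome, and let $J$ consist of $2N$ members of $J_1$ satisfying (9b). $\square$

## 3. LOWER BOUND FOR SOMP

We now choose a signal whose correlations with the columns in $S$ are exactly $\mathbf C$. Prescribing correlations through $\mathbf G_S^{-1}$ is the device Tropp used to force one incorrect selection [4, Theorem 3.10]. With many channels and Proposition 2, it forces $N$ of them in a row.

**Theorem 1.** *Suppose that $N\ge K$, $r\ge K$, $n\ge2m$, and that (5) holds. Then there are disjoint sets $S,J$ with $|S|\le K$ and $|J|=2N$, and a non-zero $\mathbf X\in\mathbb R^{n\times r}$ supported in $S$, such that the following hold for $\mathbf Y=\mathbf\Phi\mathbf X$.*

*(a) SOMP run on $\mathbf\Phi_{S\cup J}$ selects no index of $S$ in $N$ iterations.*

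*(b) If also $m\le10^{-4}\sqrt{KN}/\delta^3$, then SOMP run on $\mathbf\Phi$ selects no index of $S$ in $N$ iterations.*

*Proof:* Take $S,J,\mathbf C$ from Proposition 2 and set $\mathbf X^S=\mathbf G_S^{-1}\mathbf C$. The remaining $r-\rho$ channels are zero and can be ignored. Then $\mathbf\Phi_S^\top\mathbf Y=\mathbf C$ and $\mathbf\Phi_J^\top\mathbf Y=\mathbf Z$. In particular, every index in $S$ starts with score $1$.

Suppose that the selected set $T$ is disjoint from $S$ and that $|T|<N$. For $i\notin T$, the residual $\mathbf R$ satisfies

$$\phi_i^\top\mathbf R=\phi_i^\top\mathbf Y-\mathbf G_{iT}\mathbf G_T^{-1}\mathbf\Phi_T^\top\mathbf Y.\tag{11}$$

By induction, it suffices to find an index in $J\setminus T$ whose score exceeds every score in $S$.

**Case (a).** Here $T\subseteq J$. By (4), (9a), (9c) and (11), every score in $S$ is at most

$$1+\frac{20\sqrt{\lambda N}\,D}{1-\delta}\le1+581\,\kappa\,\delta\sqrt{N/K}\le1+0.06\kappa.$$

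Choose $J'\subseteq J\setminus T$ with $|J'|=K$. Since $\|\mathbf G_{J'T}\|\le\delta$, relations (4), (9c) and (11) give

$$\|\mathbf\Phi_{J'}^\top\mathbf R-\mathbf G_{J'S}\mathbf C\|_F\le\delta D+\frac{\delta D}{1-\delta}\le3\delta D.$$

As $\rho/K\le\lambda/\alpha^2$, some row of this difference has $\ell_1$-norm at most

$$3\delta D\sqrt{\rho/K}\le87\,\kappa\,\delta\sqrt{N/K}\le0.01\kappa.$$

By (9b), the corresponding index has score at least $0.29\kappa$. This exceeds $1+0.06\kappa$ because $\kappa\ge39$.

**Case (b).** Now $T$ need not lie in $J$. The extra hypothesis and (8) give $\kappa\ge39\delta^2\sqrt K$.

Since $\|\mathbf C\|_{\infty\to2}\le\sqrt K$, we have $\|\mathbf\Phi_T^\top\mathbf Y\|_{\infty\to2}\le\delta\sqrt K/(1-\delta)$. The last term of (11) thus has $\ell_1$-norm at most $\delta^2\sqrt K/(1-\delta)^2\le0.03\kappa$. Likewise, for $j\in J$,

$$\|\phi_j^\top\mathbf Y-\mathbf G_{jS}\mathbf C\|_1\le\|\mathbf G_{jS}(\mathbf G_S^{-1}-\mathbf I)\|_2\sqrt K\le0.03\kappa.$$

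So the scores in $S$ are at most $1+0.03\kappa$, whereas those in $J\setminus T$ are at least $0.24\kappa$. $\square$

**Remark 1.** *Let $K\le N\le3K$ and $n\ge2m$. With high probability, a column-normalized Gaussian matrix has $\delta_{K+N}=\mathcal O\big(\sqrt{K\log(n/K)/m}\big)$ when this quantity is small [13]. Part (b) then applies throughout the range*

$$c_1K\log^3\frac nK\le m\le\frac{c_2K^2}{\log(n/K)},$$

*where $c_1,c_2>0$ are absolute constants. For $c_1$ large enough, these matrices also satisfy (2). Hence Theorems 1 and 2 of [9] do not hold for the $\ell_1$ rule with unrestricted $r$, even without noise.*

## 4. ATTAINING THE LOWER BOUND

### 4.1. Preliminaries

The RIP benefits from cancellation between entries of $\mathbf E$. The $\ell_1$ rule loses this cancellation when the entries fall into different channels. We therefore use a constant that does not rely on it.

**Definition 1.** *The absolute isometry constant of order $d$ is $\eta_d=\max_{|U|\le d}\big\|\,|\mathbf E_U|\,\big\|$.*

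We have $\delta_d\le\eta_d$, and deleting columns cannot increase $\eta_d$. The next result adapts the Neumann series argument of [4] so that it counts incorrect selections.

**Proposition 3.** *Suppose that $N\ge2K$ and $\eta_{K+N}\le\eta\le1/4$. For every $r$, every joint $K$-sparse $\mathbf X$ and every $\mathbf W$, SOMP with budget $N$ satisfies*

$$\|\mathbf X-\hat{\mathbf X}\|_F\le35\sqrt r\,\|\mathbf W\|_F.\tag{12}$$

*If $\mathbf W=\mathbf 0$, it stops and returns $\mathbf X$ after at most $(1+2\eta^2)K$ iterations.*

*Proof:* Let $S$ be the row support of $\mathbf X$, and let $U$ be the union of $S$ with all selected indices. Put $\mathbf M=\sum_{l\ge1}|\mathbf E_U|^l$, so that $\|\mathbf M\|\le\beta:=\eta/(1-\eta)\le1/3$. Define $\omega_i=\|\phi_i^\top\mathbf W\|_1$ for $i\in U$. Then

$$\|\mathbf\Phi_U^\top\mathbf W\|_F\le\|\boldsymbol\omega\|_2\le\epsilon:=\sqrt{5r/4}\,\|\mathbf W\|_F.$$

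Let $\mu_k=\max_{i\in S}\|\phi_i^\top\mathbf R^k\|_1$ (zero if $S=\emptyset$) and $V=S\cup S^k$. Suppose that iteration $k+1$ selects $j\notin S$. The columns of $\mathbf R^k-\mathbf W$ lie in the range of $\mathbf\Phi_V$, so

$$\phi_j^\top\mathbf R^k=\mathbf G_{jV}\mathbf G_V^{-1}\mathbf\Phi_V^\top(\mathbf R^k-\mathbf W)+\phi_j^\top\mathbf W.$$

The Neumann series gives $|\mathbf G_{jV}\mathbf G_V^{-1}|\le\mathbf M_{jV}$ entrywise. The rows of $\mathbf\Phi_V^\top\mathbf R^k$ indexed by $S^k$ vanish. Since the score of $j$ is at least $\mu_k$,

$$\mu_k\le\mu_k(\mathbf M\mathbf 1_S)_j+\big((\mathbf I+\mathbf M)\boldsymbol\omega\big)_j,\tag{13}$$

where $\mathbf 1_S$ is the indicator vector of $S$.

**Case 1: $\mathbf W=\mathbf 0$.** Here $\mathbf R^k\ne\mathbf 0$ implies $\mu_k>0$. So every incorrectly selected $j$ has $(\mathbf M\mathbf 1_S)_j\ge1$. There are at most $\|\mathbf M\mathbf 1_S\|_2^2\le\beta^2K\le2\eta^2K$ such indices. The residual therefore vanishes within $(1+2\eta^2)K<N$ iterations. Since $\mathbf\Phi_U$ is injective, the output is $\mathbf X$.

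**Case 2: general $\mathbf W$.** We claim that $\sqrt K\mu_k\le4\epsilon$ for some $k$. This is clear if the residual vanishes. Otherwise there are at least $N-K\ge K$ incorrect selections. At most $4\beta^2K\le4K/9$ of them have $(\mathbf M\mathbf 1_S)_j>1/2$. For each of the others, (13) gives $\mu_k\le2((\mathbf I+\mathbf M)\boldsymbol\omega)_j$. Summing squares yields $\sqrt{K/2}\,\min_k\mu_k\le8\epsilon/3$, which proves the claim.

For this $k$,

$$\|\mathbf X-\hat{\mathbf X}^k\|_F=\|\mathbf G_V^{-1}\mathbf\Phi_V^\top(\mathbf R^k-\mathbf W)\|_F\le\tfrac43(4\epsilon+\epsilon)\le7\epsilon.$$

In particular, $\|\mathbf X^{S\setminus S^k}\|_F\le7\epsilon$.

For any $T\subseteq U$, the least-squares fit on $T$ differs from $\mathbf X^T$ by $\mathbf G_T^{-1}(\mathbf G_{T,S\setminus T}\mathbf X^{S\setminus T}+\mathbf\Phi_T^\top\mathbf W)$. Its total Frobenius error is thus at most

$$\tfrac43\big(\|\mathbf X^{S\setminus T}\|_F+\epsilon\big).\tag{14}$$

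By (14), the last iterate has error at most $11\epsilon$. Its best $K$-row approximation then has error at most $22\epsilon$. Applying (14) to the retained indices gives $\|\mathbf X-\hat{\mathbf X}\|_F\le31\epsilon$, which implies (12). $\square$

### 4.2. Construction

Let $q$ be an odd prime, and let $Q(x,y)=x^2-\nu y^2$ with $\nu$ a non-square in $\mathbb F_q$. For $h=(h_0,h_1,h_2,h_3)\in\mathbb F_q^4$, define

$$g_h(x,y)=h_0Q(x,y)+2h_1x-2\nu h_2y+h_3,\qquad\Delta(h)=h_0h_3-Q(h_1,h_2).$$

As in DeVore's construction [14], columns encode graphs of polynomials. We center them and set

$$\phi_h(x,y,z)=\frac{q\,\mathbf 1[z=g_h(x,y)]-1}{\sqrt{q^3(q-1)}},\qquad(x,y,z)\in\mathbb F_q^3.$$

If $g_{h-h'}$ has $\zeta$ zeros, direct expansion gives $\phi_h^\top\phi_{h'}=(\zeta-q)/(q(q-1))$. In particular, the columns have unit norm.

The form $Q$ takes the value zero once and each other value $q+1$ times. If $h_0\ne0$, completing the square shows that $g_h$ has one zero when $\Delta(h)=0$, and $q+1$ zeros otherwise. If $h_0=0$ and $h\ne0$, it has no zeros when $\Delta(h)=0$, and $q$ zeros otherwise.

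Call distinct $h,h'$ *adjacent* if $\Delta(h-h')=0$, and let $\mathbf\Gamma$ be the adjacency matrix. These counts give the entrywise bound

$$|\mathbf E|\le\frac{\mathbf\Gamma}{q-1}+\frac{\mathbf 1\mathbf 1^\top}{q(q-1)}.\tag{15}$$

The form $\Delta$ is non-degenerate and elliptic, so it vanishes on no two-dimensional subspace. The graph is the affine polar graph $VO_4^-(q)$, which has the following parameters [15, Ch. 3].

- It is regular of degree $(q-1)(q^2+1)$.
- Adjacent vertices have $q-2$ common neighbors, and distinct non-adjacent vertices have $q^2-q$.
- Its eigenvalues on the orthogonal complement of $\mathbf 1$ are $q-1$ and $-(q^2-q+1)$.

We also need that any three distinct vertices have at most $q+2$ common neighbors. This is a weak form of a classical fact [16], and we include the argument. Translate the vertices to $0,a,b$. We may assume that no two are adjacent. A common neighbor $x$ satisfies

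$$\Delta(x)=0,\qquad\langle x,a\rangle=\Delta(a),\qquad\langle x,b\rangle=\Delta(b),$$

where $\langle x,a\rangle=\Delta(x+a)-\Delta(x)-\Delta(a)$. If $a$ and $b$ are proportional, the linear equations are inconsistent. Otherwise they define an affine plane missing $0$. Three collinear solutions in that plane would span a two-dimensional subspace on which $\Delta$ vanishes. Hence each of the $q+1$ lines of the plane through one solution contains at most one more solution.

**Proposition 4.** *Let $\mathbf w$ be a non-negative vector indexed by $\mathbb F_q^4$, with $\|\mathbf w\|_2=1$ and $\sigma:=\|\mathbf w\|_1\le q$. Then $f=\mathbf\Gamma\mathbf w$ satisfies*

$$|\{x:f(x)\ge t\}|\le48q^3/t^3\qquad(t\ge2).\tag{16}$$

*Proof:* The eigenvalues give $\mathbf w^\top\mathbf\Gamma\mathbf w\le q-1+\sigma^2/q\le2q$. Counting common neighbors of one, two and three vertices, we obtain

$$\begin{aligned}\textstyle\sum_xf(x)&\le q^3\sigma,\\ \textstyle\sum_xf(x)^2&\ge(q^2-q)\sigma^2-q^2\,\mathbf w^\top\mathbf\Gamma\mathbf w\ge(q^2-q)\sigma^2-2q^3,\\ \textstyle\sum_xf(x)^3&\le(q+2)\sigma^3+3q^2\sigma+q^3.\end{aligned}$$

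The terms of order $q\sigma^3$ cancel in the combination

$$\sum_xf(x)\Big(f(x)-\frac\sigma q\Big)^2\le4\sigma^3+7q^2\sigma+q^3\le12q^3.$$

Every summand is non-negative, and a summand with $f(x)\ge t\ge2$ is at least $t^3/4$. $\square$

The full graph contains cliques of size $q$, for which (15) gives no useful bound. We therefore keep a random subset of the columns.

**Proposition 5.** *There is an absolute constant $c_0>0$ with the following property. Fix an integer $L\ge2$ and $0<\eta\le1/4$. For every sufficiently large prime $q$, some $Lq^3$ of the columns $\phi_h$ form a matrix with $\eta_d\le\eta$ for all $d\le c_0\eta^6q^2/L^2$.*

*Proof:* Put each vertex into a set $P_0$ independently with probability $2L/q$. Any binomial variable $\xi$ satisfies $\mathbb E\,2^\xi\le e^{\mathbb E\xi}$, and hence $\mathbb P(\xi\ge2\mathbb E\xi+u)\le2^{-u}$. With probability tending to one, the following three events all hold.

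1. $|P_0|\ge Lq^3$.
2. Any two distinct vertices have at most $5Lq$ common neighbors in $P_0$.
3. For every $\ell\ge1$, every sequence of $\ell$ vertices and every $\tau\in\{1,\dots,\ell\}$, the set $\Sigma$ of vertices adjacent to at least $\tau$ terms of the sequence satisfies
$$|\Sigma\cap P_0|\le(4L/q)|\Sigma|+6\ell\log_2q.$$

Event 1 follows from Chebyshev's inequality. Events 2 and 3 fail with probabilities at most $q^82^{-Lq}$ and $\sum_\ell\ell q^{4\ell}q^{-6\ell}$, respectively. Fix such a $P_0$, and keep any $P\subseteq P_0$ of size $Lq^3$.

Let $U\subseteq P$ with $|U|\le d\le q^2$. Let $\mathbf w\ge0$ be a unit vector supported on $U$, and define $\sigma\le q$ and $f$ as in Proposition 4. We transfer (16) to $P$ by Maurey's sampling method [17].

For $8\le t\le\sigma$, draw $\ell=\lceil50(q/t)\ln q\rceil$ vertices independently from the distribution $\mathbf w/\sigma$. Put $\tau=\ell t/(2\sigma)\ge25\ln q$. The number of sampled terms adjacent to a vertex $x$ is binomial with mean $\ell f(x)/\sigma$. Chernoff's bounds give two estimates.

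- If $f(x)\ge t$, this number is below $\tau$ with probability at most $e^{-\tau/4}$.
- If $f(x)<t/4$, it reaches $\tau$ with probability at most $e^{-\tau/6}$.

Both probabilities are less than $q^{-4}$. Thus some sequence, with threshold $\lceil\tau\rceil$, satisfies

$$\{f\ge t\}\subseteq\Sigma\subseteq\{f\ge t/4\}.$$

Event 3 and (16) now give an absolute constant $C_1\ge1$ such that

$$|\{x\in P:f(x)\ge t\}|\le C_1\Big(\frac{Lq^2}{t^3}+\frac{q\ln^2q}{t}\Big)\qquad(t\ge8).\tag{17}$$

For $t>\sigma$ this holds trivially, since $f\le\sigma$.

Set $t_1=128C_1L/\eta^2$, which is below $\sqrt q$ for large $q$. We split $\sum_{x\in U}f(x)^2$ into three parts.

- Vertices with $f<t_1$ contribute at most $dt_1^2$.
- Vertices with $t_1\le f<\sqrt q$ contribute at most $8C_1(Lq^2/t_1+q^{3/2}\ln^2q)$, by (17) and a dyadic summation.
- The set $U'\subseteq U$ on which $f\ge\sqrt q$ has at most $C_1(L+\ln^2q)\sqrt q$ elements. The matrix $\mathbf\Gamma_{U'U}\mathbf\Gamma_{U'U}^\top$ has diagonal entries at most $d$, and its other entries are at most $5Lq$ by event 2. So $U'$ contributes at most $d+5Lq|U'|$.

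Uniformly in $U$ and $\mathbf w$, the total is at most $2dt_1^2+\eta^2q^2/16+o(q^2)$. If $d\le\eta^2q^2/(32t_1^2)$ and $q$ is large, this is at most $\eta^2q^2/4$.

A non-negative matrix attains its spectral norm at a non-negative vector, so $\|\mathbf\Gamma_U\|\le\eta q/2$. By (15),

$$\eta_d\le\frac{\eta q/2+d/q}{q-1}\le\eta.$$

The restriction on $d$ has the form stated in the proposition. $\square$

### 4.3. Sampling complexity

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix an integer $L\ge2$ and $0<\eta\le1/4$. For all sufficiently large $K$, there is an $m\times Lm$ matrix with unit-norm columns such that*

$$m\le CL^3\eta^{-9}K^{3/2},\qquad\delta_{4K}\le\eta.$$

*On this matrix and on each of its column submatrices, for every $r$, SOMP recovers every noiseless joint $K$-sparse signal within $(1+2\eta^2)K$ iterations. With noise and any budget $2K\le N\le3K$, its output satisfies (12).*

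*Proof:* By Bertrand's postulate, there is a prime $q$ between $q_*=L\eta^{-3}\sqrt{4K/c_0}$ and $2q_*$. Proposition 5 gives a matrix with $m=q^3$ rows and $\eta_{4K}\le\eta$. Apply Proposition 3 to this matrix and to its column submatrices. $\square$

Combining the two theorems establishes (3).

**Corollary 1.** *Fix an integer $L\ge2$. Let $m^*(K)$ be the least $m$ for which some $m\times Lm$ matrix with unit-norm columns satisfies (2) and is hereditarily exact with budget $\lceil2.8K\rceil$. For all sufficiently large $K$,*

$$8K^{3/2}<m^*(K)\le C'L^3K^{3/2},$$

*where $C'$ is an absolute constant.*

*Proof:* Take $N=\lceil2.8K\rceil\le3K$ and $\delta=2\cdot10^{-5}$. Then $K+N=\lceil3.8K\rceil$, and (5) holds whenever $m\le8K^{3/2}$. Theorem 1(a) gives the lower bound. Theorem 2 with $\eta=10^{-5}$ gives the upper bound. $\square$

**Remark 2.** *The factor $2.8$ plays no special role. Fix any $c>1$ and $0<\delta\le10^{-4}/\sqrt{c+1}$. Use the budget $N=\lceil cK\rceil$, and replace (2) by $\delta_{K+N}\le\delta$. Theorem 1(a), together with Propositions 3 and 5 for small enough $\eta$, again gives the order $K^{3/2}$.*

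**Remark 3.** *The factor $\sqrt r$ in Proposition 3 is necessary, even for $\mathbf\Phi=\mathbf I$. Let $\mathbf X$ have $K$ rows equal to $(1,0,\dots,0)$, and let $\mathbf W$ have $N$ other rows equal to $(2/r,\dots,2/r)$. SOMP selects only the noise rows, so its error is at least $\sqrt K=\frac12\sqrt{rK/N}\,\|\mathbf W\|_F$.*

## 5. CONCLUSION

We have studied SOMP with the $\ell_1$ rule, $\mathcal O(K)$ iterations and an unrestricted number of channels. Among matrices with unit-norm columns, a small isometry constant and a fixed integer ratio $n/m\ge2$, a guarantee that survives the deletion of columns requires order $K^{3/2}$ measurements, and this order is attained. Extra iterations thus improve on the quadratic cost of the $K$-iteration RIP condition, but such guarantees cannot reach the nearly linear cost of the single-channel problem.

Theorem 1(b) proves failure on the full matrix only when the isometry constant is at most a small multiple of $(K/m)^{1/3}$. Whether every matrix satisfying (2) with $n\ge2m$ and $m=o(K^{3/2})$ fails without deleting columns remains open. The optimal order when $n/m$ grows with $K$ is also open.
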